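# Numbering the Classes for Recovery of Corrupted Labels: Sum Queries Are Universally Optimal Exactly over Cyclic Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Corrupted labels can be repaired by asking an expert for sums of the true labels over random subsets of the data. To form such sums, the $K$ classes must first be numbered by the elements of an Abelian group. This paper asks which group and which numbering should be used. We show that, under the best numbering, the worst-case ratio between the required number of queries and the Fano bound is exactly $\log K/\log e$, where $e$ is the exponent of the group. Thus the field with $p^m$ elements can lose a factor of $m$, whereas addition modulo $K$ loses nothing, for every integer $K$ and every memoryless noise model. Moreover, suitably numbered sums modulo $K$ match the error probability of the best adaptive $K$-ary questions, up to $o(1)$, with any diverging number of extra queries.

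**Keywords:** corrupted label; query testing; group code; lower bound; upper bound

**MSC:** 94A15; 94A17; 94A29

## 1. Introduction

Training sets labeled by crowds or automatic classifiers contain mistakes, and expert time is scarce. Seong [1] proposed to pool the checks. The $K$ classes are identified with the field $\mathbb F_K$, and the expert returns one sum for each random subset of the $N$ samples. An answer carries at most $\log K$ bits. If $X$ is a true label and $C$ its corrupted version, at least about $NH(X|C)/\log K$ queries are therefore needed. We call this the Fano bound.

Two choices are hidden in this scheme. First, the query matrix has entries 0 and 1, so field multiplication is never used and any Abelian group of order $K$ would serve. Second, classes such as "cat" and "dog" have to be numbered before they can be added. Can these choices always be made so that the Fano bound is attained?

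They certainly matter. Let $K=256$, and suppose that the annotator confuses only two classes. Over $\mathbb F_{256}$ every error equals the same element $g$, so a sum of errors is $0$ or $g$. Each answer carries at most one useful bit instead of eight, whatever the numbering. Modulo 256, numbering the two classes 0 and 1 avoids the loss. For general noise, each subgroup imposes its own constraint, and one numbering has to satisfy all of them.

The closest earlier work is that of Huang and Skoglund [2,3] on linear source coding over finite rings. By optimizing the map from symbols to ring elements, they proved optimality for special rings, including $\mathbb Z_{p^2}$ and certain products, and left the general case open. To our knowledge, optimality of $\mathbb Z_K$ for all sources on $K$ symbols was not known for general $K$.

In this paper, we determine the exact worst-case loss of every finite Abelian group (Theorems 1 and 2). There is no loss precisely when the group is cyclic. For cyclic groups, we also show that restricting the expert to nonadaptive random sums costs no more than an arbitrarily slowly growing number of queries (Theorem 3).

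## 2. Related Work

Parity queries for binary labels were studied by Mazumdar and Pal [4] and by Kim and Chung [5]. With two classes, there is no group or numbering to choose. For larger fields, matrices with arbitrary field coefficients attain the Slepian–Wolf limit [6,7]. They require the expert to multiply each label by a query-dependent coefficient, which the scheme of [1] avoids.

Ahlswede [8] showed that algebraic structure can reduce capacity. Rate formulas with one constraint per subgroup were developed by Como and Fagnani [9], Krithivasan and Pradhan [10], and Sahebi and Pradhan [11]. In particular, [9] shows that the extra constraints are inactive for Gaussian phase-shift keying of prime-power order, and gives a constellation for which they cause a loss. Our threshold for a *fixed* numbering, Equation (3), is of this known type, and we prove it for sparse 0–1 matrices by standard methods. Our contribution is its optimization over numberings.

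We use one analytic input, a sharp entropy inequality of Bristiel and Caputo [12]; see also Gu and Polyanskiy [13] for the related coloring channel. It controls a single subgroup. To control all subgroups together, we combine it with three classical devices: König's edge-coloring theorem [14], time sharing between Slepian–Wolf corner points [6], and greedy ordering of conditional entropies.

## 3. Query-Testing Scheme over an Abelian Group

### 3.1. Problem Statement

Let $\mathcal X$ be a set of $K\ge2$ classes. The pairs $(x_i,c_i)$, $1\le i\le N$, are independent copies of $(X,C)$. The law of $(X,C)$ is fixed, known and arbitrary, and $C$ may take values in any finite set. We discard values of $C$ with probability zero. Logarithms have base 2, and

$$\theta=\frac{H(X|C)}{\log K}.$$

Let $G$ be an Abelian group of order $K$. Its *exponent* $e$ is the largest order of an element, so $e=K$ exactly when $G$ is cyclic. A *numbering* is a bijection $\pi:\mathcal X\to G$, applied to vectors entrywise. The responses to $M$ queries are

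$$\mathbf y=\mathbf Q\,\pi(\mathbf x),\qquad \mathbf Q\in\{0,1\}^{M\times N}. \tag{1}$$

The decoder knows $\mathbf c$, $\mathbf Q$ and $\mathbf y$. When the $c_i$ are classes, this is equivalent to observing sums of the errors $\pi(c_i)-\pi(x_i)$, as in [1].

Unless stated otherwise, the entries of $\mathbf Q$ are independent Bernoulli$(\delta)$ variables, independent of the data. As $N\to\infty$, we assume

$$M=O(N),\qquad \delta\le 1/2,\qquad N\delta/\log N\to\infty. \tag{2}$$

For a subgroup $J$ of $G$, define

$$h_\pi(J)=H\big(X\mid \pi(X)+J,\,C\big),\qquad R(\pi)=\max_{J\ne0}\frac{h_\pi(J)}{\log|J|}. \tag{3}$$

Taking $J=G$ gives $R(\pi)\ge\theta$. Let $R^\circ(\pi)$ be the same maximum over $0\ne J\ne G$, with $R^\circ(\pi)=0$ if $K$ is prime. Finally, put $R(G)=\min_\pi R(\pi)$.

### 3.2. Decoding

For each $\mathbf c$, list the vectors of $\mathcal X^N$ in decreasing order of $P(\mathbf x|\mathbf c)$, breaking ties by a fixed rule. Let $\operatorname{rk}(\mathbf x|\mathbf c)$ be the position of $\mathbf x$. The maximum a posteriori (MAP) decoder returns the first vector satisfying (1). Its error probability, averaged over $\mathbf Q$, is $P_E(M)$.

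As a benchmark, allow $M$ arbitrary questions about $\mathbf x$, each with $K$ possible answers and each chosen from $\mathbf c$ and the earlier answers. For a given $\mathbf c$, at most $K^M$ vectors can be identified, and any $K^M$ vectors can be. The least error probability of such a strategy is therefore

$$P^*(M)=\Pr\{\operatorname{rk}(\mathbf x|\mathbf c)>K^M\}. \tag{4}$$

Let $\mathbf x_J$ denote the vector of cosets $\pi(x_i)+J$. By the law of large numbers,

$$-\tfrac1N\log P(\mathbf x\mid\mathbf x_J,\mathbf c)\to h_\pi(J)\quad\text{in probability}. \tag{5}$$

### 3.3. Splits and Grids

Write $[d]=\{1,\dots,d\}$. For $d\mid K$, a *$d$-split* is a map $D$ from $\mathcal X$ onto $d$ values, with all fibers of size $K/d$. We also write $D$ for the random variable $D(X)$.

A law has *erasure type* if every posterior $P_{X|C=c}$ is a point mass or is uniform on $\mathcal X$. For such a law, every $d$-split has $H(D|C)=\theta\log d$.

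**Lemma 1.** *The average of $H(D|C)$ over all $d$-splits $D:\mathcal X\to[d]$ is at least $\theta\log d$. The inequality is strict if $1<d<K$ and the law does not have erasure type.*

**Proof of Lemma 1.** The cases $d=1,K$ are trivial. Otherwise put $\ell=K/d$. Written in terms of Shannon entropy, Theorem 1.1 of [12] states that, for $2\le\ell<K$ and every distribution $w$ on $\mathcal X$,

$$\binom{K-1}{\ell-1}^{-1}\sum_{|A|=\ell}w(A)\,H\big(w(\cdot|A)\big)\le\frac{\log\ell}{\log K}\,H(w),$$

with equality only for point masses and the uniform distribution. A given $\ell$-set is a fiber of a uniformly random $d$-split with probability $d/\binom K\ell=1/\binom{K-1}{\ell-1}$. Applying the inequality to each posterior shows that the average of $H(X|D,C)$ is at most $\theta\log\ell$. Now subtract from $H(X|C)$. □

Let $K=ab$. A *grid* is a pair $(U,V)$, consisting of an $a$-split (the rows) and a $b$-split (the columns), such that $x\mapsto(U(x),V(x))$ is a bijection onto $[a]\times[b]$.

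**Lemma 2.** *Mark some row splits and some column splits, at least one of each. Then there is a grid whose two members are both marked or both unmarked.*

**Proof of Lemma 2.** Take a marked row split $U$ and a marked column split $V$. Numbering each fiber of $V$ by $[a]$ gives a grid $(U',V)$. Form a bipartite multigraph on two copies of $[a]$, with one edge from $U(x)$ to $U'(x)$ for each class $x$. It is $b$-regular, so by König's theorem it has a proper edge coloring $V':\mathcal X\to[b]$. Then $(U,V')$ and $(U',V')$ are grids.

Consecutive members of the sequence $U,V',U',V$ thus form grids. Both ends are marked, so the status cannot change at all three steps. □

Given a grid and $\lambda\in[0,1]$, we define two new kinds of side information using independent coins. The variable $C'$ equals $(C,*)$ with probability $\lambda$, and $(C,V)$ otherwise. The variable $C''$ equals $(C,U)$ with probability $\lambda$, and $(C,*)$ otherwise. Here $*$ is an erasure symbol.

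**Lemma 3.** *If $D$ is a function of $U$ and $E$ is a function of $V$, then*

$$H(D,E|C)\ge H(D|C')+H(E|C''), \tag{6}$$

*with equality for $(D,E)=(U,V)$. If $0<\lambda<1$, equality in (6) implies $I(D;V|C)=I(E;U|C)$.*

**Proof of Lemma 3.** The chain rule gives

$$H(D,E|C)\ge H(D|C)+H(E|U,C),\qquad H(D,E|C)\ge H(D|V,C)+H(E|C).$$

Both are equalities for $(U,V)$. Average them with weights $\lambda$ and $1-\lambda$. If both weights are positive, equality forces the two right-hand sides to agree, which is the last assertion. □

## 4. Bounds on the Number of Queries

### 4.1. Lower Bound

**Theorem 1.** *(a) If $\limsup M/N<R(\pi)$, the error probability of every decoder tends to 1. This holds for all integer query matrices, even if each row is chosen from $\mathbf c$ and the earlier responses.*

*(b) Suppose that there are two classes such that every posterior is a point mass or is supported on these two classes. Then $R(G)\ge H(X|C)/\log e$.*

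**Proof of Theorem 1.** (a) Choose $J$ attaining (3), and condition on $\mathbf c$, $\mathbf x_J$ and the randomness of the scheme. Given the earlier responses, the next one lies in a known coset of $J$. Hence at most $|J|^M$ vectors are decoded correctly. For any $\eta>0$, (5) bounds the probability of success by

$$o(1)+|J|^M\,2^{-N(h_\pi(J)-\eta)},$$

which vanishes for small $\eta$.

(b) For any numbering, let $J$ be generated by the difference between the numbers of the two classes. Then $1<|J|\le e$. The coset $\pi(X)+J$ is a function of $C$, so $h_\pi(J)=H(X|C)$. □

The counting argument with $J=G$ also shows that $P^*(M)\to1$ when $\limsup M/N<\theta$.

### 4.2. Upper Bound

We first bound the MAP error probability for a fixed numbering.

**Lemma 4.** *If $\liminf M/N>R^\circ(\pi)$, then*

$$P_E(M)\le\mathbb E\min\{1,\operatorname{rk}(\mathbf x|\mathbf c)K^{-M}\}+o(1). \tag{7}$$

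*In particular, $P_E(M)\to0$ if $\liminf M/N>R(\pi)$.*

**Proof of Lemma 4.** Take $\rho>R^\circ(\pi)$ with $M\ge\rho N$ for large $N$. Let $p_{\min}$ be the smallest positive value of $P_{X|C}$. For $0<\beta<1/2$, put $\omega=H_2(\beta)+\beta\log K$, where $H_2$ is the binary entropy. At most $2^{N\omega}$ vectors in $G^N$ have Hamming weight at most $\beta N$. Fix $\beta$ so small that

$$\omega<\rho/2,\qquad \eta:=\omega+\beta+\beta\log(1/p_{\min})<\rho-R^\circ(\pi).$$

Call a nonzero $\mathbf z\in G^N$ *light* if its weight is at most $\beta N$, and *heavy* otherwise. Let $\mathbf q$ be a row of $\mathbf Q$.

*Light vectors.* Generate $\mathbf q$ by activating each position with probability $2\delta$ and placing a fair bit in each active position. If a position in the support of $\mathbf z$ is active, flipping its bit changes $\mathbf q\mathbf z$. For weight $k$, this gives

$$\Pr\{\mathbf q\mathbf z=0\}\le\tfrac12\big(1+(1-2\delta)^k\big)\le\exp(-0.4\min\{\delta k,1\}).$$

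By (2),

$$\Pr\{\mathbf Q\mathbf z=0\text{ for some light }\mathbf z\}\le\sum_{k\ge1}\big(NK\exp(-0.4\delta M)\big)^k+2^{N\omega}\exp(-0.4M)=o(1). \tag{8}$$

*Heavy vectors.* Let $J(\mathbf z)$ be generated by the values that occur at least $\beta N/K$ times in $\mathbf z$. This subgroup is nonzero, and at most $\beta N$ entries lie outside it. Summing over the characters of $G$ gives

$$\Pr\{\mathbf q\mathbf z=0\}=\frac1K\sum_\chi\prod_{i=1}^N\big(1-\delta+\delta\chi(z_i)\big).$$

Exactly $K/|J(\mathbf z)|$ characters are trivial on $J(\mathbf z)$. Any other character has $\chi(z_i)\ne1$ in at least $\beta N/K$ positions. In each of these, the squared modulus of the factor is at most $1-\delta(1-\cos(2\pi/K))$. The product is then $o(1/N)$ by (2). Hence, uniformly over heavy vectors,

$$\Pr\{\mathbf Q\mathbf z=0\}\le(1+o(1))\,|J(\mathbf z)|^{-M}. \tag{9}$$

*Counting competitors.* By (5), we may assume that $P(\mathbf x|\mathbf x_J,\mathbf c)\ge2^{-N(h_\pi(J)+\beta)}$ for all $J$. Consider the vectors $\mathbf x'$ listed before $\mathbf x$ for which $\mathbf z=\pi(\mathbf x')-\pi(\mathbf x)$ is heavy and $J(\mathbf z)=J$.

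The vector $\mathbf x'_J$ differs from $\mathbf x_J$ in at most $\beta N$ positions. It therefore has at most $2^{N\omega}$ possible values, each satisfying $P(\mathbf x'_J|\mathbf c)\le p_{\min}^{-\beta N}P(\mathbf x_J|\mathbf c)$. Each value accounts for at most $P(\mathbf x'_J|\mathbf c)/P(\mathbf x|\mathbf c)$ competitors. There are thus at most $2^{N(h_\pi(J)+\eta)}$ competitors in all.

For $J\ne G$, we have $\rho\log|J|-h_\pi(J)\ge\rho-R^\circ(\pi)>\eta$, so (9) makes their contribution $o(1)$. For $J=G$, there are fewer than $\operatorname{rk}(\mathbf x|\mathbf c)$ competitors. This proves (7). The last assertion follows from $\operatorname{rk}(\mathbf x|\mathbf c)\le1/P(\mathbf x|\mathbf c)$ and (5). □

Thus $R(\pi)$ is the sharp threshold for $M/N$. We can now state the main results.

**Theorem 2.** *For every finite Abelian group $G$ of order $K$ and exponent $e$, and every law of $(X,C)$,*

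$$R(G)\le\frac{H(X|C)}{\log e}. \tag{10}$$

*Consequently,*

$$\max_{\text{laws with }\theta>0}\ \frac{R(G)}{\theta}=\frac{\log K}{\log e},$$

*and $R(G)=\theta$ holds for all laws if and only if $G$ is cyclic.*

**Theorem 3.** *For every $K\ge2$ and every law of $(X,C)$, there is a numbering by $\mathbb Z_K$ such that*

$$P_E(M+t)\le P^*(M)+o(1)$$

*for all integer sequences $M=O(N)$ and $t=O(N)$ with $M\ge0$ and $t\to\infty$.*

### 4.3. Proof of Theorem 2

The consequences follow from (10) and Theorem 1(b). To obtain (10), we prove a stronger statement that supports induction. Let $\Gamma_d(X|C)$ be the largest value of $H(D|C)$ over all $d$-splits. We find a numbering such that

$$h_\pi(J)\le\frac{\Gamma_e(X|C)}{\log e}\,\log|J|\qquad\text{for all subgroups }J. \tag{11}$$

The induction is on the number of primes dividing $K$, for all laws simultaneously.

*Step 1: one prime.* Let $K=p^n$ and $e=p^r$. Choose digits $D_1,\dots,D_n:\mathcal X\to\{0,\dots,p-1\}$ greedily. Among the maps that take each value equally often on every fiber of $(D_1,\dots,D_{k-1})$, let $D_k$ maximize

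$$g_k=H(D_k\mid D_1,\dots,D_{k-1},C).$$

The digit $D_{k+1}$ was eligible at step $k$, and conditioning reduces entropy. Hence

$$g_1\ge g_2\ge\dots\ge g_n,\qquad \sum_k g_k=H(X|C). \tag{12}$$

Let $G_i=\{z\in G:p^iz=0\}$, so that $0=G_0<G_1<\dots<G_r=G$. Refine this chain to $G=L_0>L_1>\dots>L_n=0$, with successive indices $p$. Pick $b_k\in L_{k-1}\setminus L_k$, and set

$$\pi(x)=\sum_kD_k(x)\,b_k,\qquad Z=\pi(X).$$

This is a bijection, and the coset $Z+L_k$ carries the same information as the first $k$ digits. Define $k_i$ by $G_i=L_{k_i-1}$ for $1\le i\le r$. Then $k_1>\dots>k_r$, so $g_{k_1}\le\dots\le g_{k_r}$.

Fix a subgroup $J$. Put $J_i=J\cap G_i$ and $|J_i/J_{i-1}|=p^{v_i}$. Multiplication by $p$ embeds $J_{i+1}/J_i$ in $J_i/J_{i-1}$, so $v_1\ge\dots\ge v_r$. We claim that

$$H(Z+J_{i-1}\mid Z+J_i,C)\le v_i\,g_{k_i}. \tag{13}$$

The quotient $G_i/G_{i-1}$ is a vector space over $\mathbb F_p$, and $J_i/J_{i-1}$ embeds in it as a subspace of dimension $v_i$. Choose $v_i$ nonzero linear functionals on $G_i/G_{i-1}$ that are jointly injective on this subspace. Fix a representative of each coset of $G_i$. Subtract from $Z$ the representative of its coset and apply the functionals, obtaining digits $E_1,\dots,E_{v_i}$.

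Each $E_j$ was eligible at step $k_i$, so $H(E_j|Z+G_i,C)\le g_{k_i}$. The coset $Z+J_i$ determines $Z+G_i$, and together with the $E_j$ it determines $Z+J_{i-1}$. This proves (13).

The sequences $(v_i)$ and $(g_{k_i})$ are oppositely ordered. The chain rule and Chebyshev's sum inequality give

$$h_\pi(J)\le\sum_{i=1}^r v_i\,g_{k_i}\le\frac1r\Big(\sum_iv_i\Big)\Big(\sum_ig_{k_i}\Big)\le\frac{\log|J|}{\log e}\,H(D_{k_1},\dots,D_{k_r}\mid C).$$

These $r$ digits form an $e$-split, so (11) follows.

*Step 2: coprime factors.* Write $G=G'\times G''$, where the factors have coprime orders $a,b>1$ and exponents $e',e''$. Then $e=e'e''$. Put $\tau=\Gamma_e(X|C)/\log e$.

Mark a row split $U$ if $\Gamma_{e'}(U|C)\ge\tau\log e'$, where $U$ is regarded as a variable on $[a]$. Mark a column split $V$ if $\Gamma_{e''}(V|C)\ge\tau\log e''$.

Marked row splits exist. Indeed, take an $e$-split $W$ attaining $\Gamma_e(X|C)$. Lemma 1, applied to $(W,C)$, gives an $e'$-split $D$ of its alphabet with $H(D(W)|C)\ge\tau\log e'$. Cut each fiber of $D\circ W$ into $a/e'$ equal parts. The resulting $a$-split is marked. The same argument applies to columns.

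Take the grid $(U,V)$ given by Lemma 2. With $C',C''$ as in Lemma 3, define

$$f_1(\lambda)=\Gamma_{e'}(U|C')-\tau\log e',\qquad f_2(\lambda)=\Gamma_{e''}(V|C'')-\tau\log e''.$$

Both functions are continuous, being maxima of finitely many affine functions. An $e'$-split of $U$ and an $e''$-split of $V$ together form an $e$-split of $X$. Hence (6) gives

$$f_1(\lambda)+f_2(\lambda)\le0\qquad\text{for all }\lambda. \tag{14}$$

We claim that both functions are nonpositive at some $\lambda$. If $U$ and $V$ are unmarked, any $\lambda$ works, because conditioning reduces entropy. If both are marked, then $f_1(1)\ge0$ and $f_1(0)\le-f_2(0)\le0$. So $f_1$ has a zero, at which $f_2\le0$ by (14).

For this $\lambda$, apply the induction hypothesis to $(U,C')$ with $G'$ and to $(V,C'')$ with $G''$. Call the numberings $\pi'$ and $\pi''$, and set $\pi=(\pi'\circ U,\pi''\circ V)$. Since the orders are coprime, every subgroup has the form $J=J'\times J''$. Put $D=\pi'(U)+J'$ and $E=\pi''(V)+J''$. Lemma 3 gives

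$$\begin{aligned}h_\pi(J)&=H(U,V|C)-H(D,E|C)\\&\le H(U|D,C')+H(V|E,C'')\\&\le\tau\log|J'|+\tau\log|J''|.\end{aligned}$$

This is (11). □

### 4.4. Proof of Theorem 3

To use (7) at the Fano rate, we need all proper subgroup constraints to be strict. We first strengthen the choice of the grid.

**Lemma 5.** *Let $K=ab$ with $a\ge3$ and $b\ge2$. If the law does not have erasure type, some grid satisfies $H(U|C)>\theta\log a$ and $H(V|C)>\theta\log b$.*

**Proof of Lemma 5.** Mark the splits that satisfy their respective strict inequalities. By Lemmas 1 and 2, either we are done or some grid $(U,V)$ has both members unmarked. In the latter case,

$$H(X|C)\le H(U|C)+H(V|C)\le\theta\log K=H(X|C).$$

Thus $U$ and $V$ are independent given $C$, with $H(U|C)=\theta\log a$ and $H(V|C)=\theta\log b$. Let $\mu_c$ and $\nu_c$ be their respective laws given $C=c$.

There is a value $c_1$ for which $\mu_{c_1}$ is not a point mass and $\nu_{c_1}$ is not uniform. Otherwise, $H(\mu_c)/\log a\le H(\nu_c)/\log b$ for every $c$. Both sides have mean $\theta$, so equality would hold for every $c$. The two laws would then be both point masses or both uniform, giving erasure type. Symmetrically, there is a value $c_2$ for which $\nu_{c_2}$ is not a point mass and $\mu_{c_2}$ is not uniform.

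Since $a\ge3$, the nonconstant vector $\mu_{c_2}$ is constant on $[a]\setminus\{u\}$ for at most one $u$. We can therefore choose $u\in\operatorname{supp}\mu_{c_1}$ and $u_1,u_2\ne u$ with $\mu_{c_2}(u_1)\ne\mu_{c_2}(u_2)$. Also choose $v\in\operatorname{supp}\nu_{c_2}$ and $v_1,v_2$ with $\nu_{c_1}(v_1)\ne\nu_{c_1}(v_2)$.

Exchanging the classes in cells $(u,v_1)$ and $(u,v_2)$ gives a grid $(U,V^*)$. Given $c_1$, the conditional law of $V^*$ in row $u$ differs from that in another row of positive probability. Hence

$$H(V^*|C)>H(V^*|U,C)=H(X|C)-H(U|C)=\theta\log b.$$

Likewise, exchanging the classes in cells $(u_1,v)$ and $(u_2,v)$ of the original grid gives a grid $(U^*,V)$ with $H(U^*|C)>\theta\log a$. The two exchanges involve disjoint cells, so $(U^*,V^*)$ is also a grid. □

**Lemma 6.** *If the law does not have erasure type, some numbering by $\mathbb Z_K$ satisfies*

$$H(\pi(X)\bmod d\mid C)>\theta\log d\qquad\text{for all }d\mid K,\ 1<d<K. \tag{15}$$

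*For this numbering, $R^\circ(\pi)<\theta$.*

**Proof of Lemma 6.** The last assertion follows by subtracting (15) from $H(X|C)$ and noting that $\theta>0$. We prove (15) by induction on the number of prime divisors.

If $K$ is prime, there is nothing to prove. If $K=p^n$ with $n\ge2$, take the greedy digits in (12) and put $\pi=\sum_kp^{k-1}D_k$. Lemma 1 gives $g_1>\theta\log p$. The nonincreasing sequence $(g_k)$ has mean $\theta\log p$, so it is not constant. Hence $g_1+\dots+g_k>k\theta\log p$ for $0<k<n$, which is (15).

Otherwise, write $K=ab$ with coprime $a\ge3$ and $b\ge2$, and take the grid of Lemma 5. Then $H(U|V,C)<\theta\log a<H(U|C)$. In particular, $I(U;V|C)>0$, and some $\lambda\in(0,1)$ gives

$$H(U|C')=\theta\log a,\qquad H(V|C'')=\theta\log b.$$

Number $U$ by $\mathbb Z_a$ using the induction hypothesis for $(U,C')$, or arbitrarily if that law has erasure type. Number $V$ in the same way using $(V,C'')$. Combine the two numberings by the Chinese remainder theorem.

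Let $1<d=d'd''<K$, where $d'\mid a$ and $d''\mid b$. Let $D$ and $E$ be the residues of $\pi(X)$ modulo $d'$ and $d''$. Lemma 3 gives

$$H(D,E|C)\ge H(D|C')+H(E|C'')\ge\theta\log d'+\theta\log d''. \tag{16}$$

Suppose that equality holds throughout. Then either $d'\in\{1,a\}$ or $(U,C')$ has erasure type. In the second case, both $(U,C)$ and $(U,(V,C))$ have erasure type. In either case,

$$I(D;V|C)=\frac{\log d'}{\log a}\,I(U;V|C).$$

The analogous identity holds for $E$. The equality condition in Lemma 3 now gives $\log d'/\log a=\log d''/\log b$. Since $1<d<K$, the common value lies strictly between 0 and 1. Thus both $(U,C')$ and $(V,C'')$ have erasure type.

Fix $c$. If $U$ or $V$ is constant given $c$, they are independent given $c$. Otherwise both are uniform. Conditioning on $V$ shows that every positive cell probability is $1/b$ or $1/(ab)$. Conditioning on $U$ shows that it is $1/a$ or $1/(ab)$. As $a\ne b$, it must be $1/(ab)$, and again $U$ and $V$ are independent. This contradicts $I(U;V|C)>0$, and (15) follows. □

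We now finish the proof of Theorem 3. If $\theta=0$, then $P_E=0$, so assume $\theta>0$. Use the numbering of Lemma 6, or any numbering if the law has erasure type. By passing to subsequences, we may assume that $M/N$ converges. If the limit is below $\theta$, then $P^*(M)\to1$ and there is nothing to prove. Assume that it is at least $\theta$.

If the law does not have erasure type, Lemma 4 and (4) give

$$P_E(M+t)\le P^*(M)+K^{-t}+o(1).$$

If it has erasure type, let $T$ be the number of samples with a uniform posterior. Given $\mathbf c$, the rank is uniform on $[K^T]$, so

$$P^*(M)\ge(1-K^{-t/2})\Pr\{T>M+t/2\}.$$

A decoding error requires a nonzero vector in the kernel of $\mathbf Q$ supported on these $T$ samples. Some multiple of that vector has prime order $p$. Its entries lie in the unique subgroup of order $p$, so there are at most $p^T$ such vectors. The estimates (8) and (9) need only a positive query rate and a small enough $\beta$. They give

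$$P_E(M+t)\le\Pr\{T>M+t/2\}+(1+o(1))\sum_{p\mid K}p^{-t/2}+o(1)\le P^*(M)+o(1).\qquad\square$$

### 4.5. Discussion

*Symmetric noise.* The label model of [1] has one majority class and is invariant under all permutations of the other classes. These permutations act transitively on the partitions into $d$ equal parts. All $d$-splits therefore have the same conditional entropy, and Lemma 1 gives $R(\pi)=\theta$ for every group and every numbering. This explains why the choices are invisible in that model. The same argument with constant $C$ applies to the symmetric error vector $\mathbf s$ of [1]. It shows that the entropy lower bound obtained there is the exact threshold for recovering $\mathbf s$ under (2).

*Coding over rings.* A 0–1 matrix is linear over $\mathbb Z_K$, and smaller alphabets can be padded with symbols of probability zero. Theorem 2 therefore shows that linear coding over $\mathbb Z_K$ attains $H(X|C)$ whenever $K$ is at least the alphabet size. For several sources, successive decoding gives the corner points of the Slepian–Wolf region, and time sharing gives the rest. This settles the optimality question of [2,3] for every modulus.

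The answer is negative for general rings. Map a uniform ternary source injectively into the eight-element ring $\mathbb F_2[u,v]/(u,v)^2$. Two symbols lie in the same coset of the maximal ideal, and their difference generates an ideal $J$ of order 2, with $h_\pi(J)=2/3$. The proof of Theorem 1(a) applies to matrices over the ring when $J$ is an ideal. It forces at least $2/3$ of a ring symbol, or 2 bits, per sample. This exceeds the entropy $\log3$.

*Channel coding.* Let $X$ be the uniform input of any discrete memoryless channel with $K$ inputs, and let $C$ be its output. Given $\mathbf Q$ and $\mathbf y$, the vector $\pi(\mathbf x)$ is uniform on a coset of $\ker\mathbf Q$, of size at least $K^{N-M}$. By Theorem 2, Lemma 4 and averaging, one fixed numbering of the inputs lets coset codes with 0–1 parity checks modulo $K$ attain the symmetric capacity $I(X;C)$.

*Finding the numbering.* When $K=p^n$, the Fano rate needs only a small search. Write the classes as base-$p$ strings in any way. Repeatedly select the remaining digit of largest entropy given $C$ and the digits already selected, and use these digits from least to most significant. The increments satisfy (12), so $R(\pi)=\theta$ over $\mathbb Z_K$. For general $K$, our proof gives a finite search that does not depend on $N$, but we do not claim that it is polynomial in $K$.

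## 5. Conclusions

We studied how the group and the numbering of the classes affect the recovery of corrupted labels from sum queries. Under the best numbering and the worst noise, one query is worth exactly $\log e$ bits, where $e$ is the exponent of the group. Addition in a nonprime field therefore has the worst guarantee among Abelian groups of its order. Addition modulo $K$ attains the Fano bound for every $K$, and matches unrestricted adaptive questions with any diverging number of extra queries. Efficient numbering for general $K$ and efficient decoding with the guarantee of Theorem 3 are left for further work.
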